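\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Minimal winning coalitions and power indices of complementary cooperation in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the complementary weighted multiple majority game (C-WMMG) of Cao and Yang, each of $n$ players holds a nonnegative $d$ dimensional vector, and a coalition wins if the sum of its coordinatewise maxima exceeds that of its complement. Cao and Yang proved that for $d=2$ there are at most $n+1$ minimal winning coalitions (MWCs), and left higher dimensions open. We show that for every fixed $d\geq2$ the largest possible number of MWCs is $\Theta(n^{d-1})$. In fact, it lies between $(n/(2d))^{d-1}$ and $(33n/d)^{d-1}$ whenever $n\geq d\geq2$. For $d=3$ we also determine the leading constant: the maximum is $\frac58n^2+O(n)$. For fixed $d\geq2$, a compact list of the MWCs and the Shapley-Shubik, Penrose-Banzhaf, Holler-Packel and Deegan-Packel indices of all players can be computed with $O(n^{d-1}\log n)$ unit-cost operations. For $d=2$ this improves the earlier $O(n^3)$ bound for the first two indices. Under the Exponential Time Hypothesis, the exponent needed for each index grows linearly with $d$.
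\end{abstract}

\section{Introduction}

A team that gives each task to its best member is as strong as the sum of its best skills. Cao and Yang \cite{cy} turned this rule into a simple game, in which a coalition competes against the players it leaves out. With two skills, the game has only linearly many minimal winning coalitions, whereas a weighted majority game may have exponentially many. This paper determines what each further skill costs.

\subsection{Model description and basic notations}

Let $N$ be a set of $n$ players. Player $w$ has a nonnegative vector $(p_w^1,\dots,p_w^d)$; ties are allowed throughout. For $C\subseteq N$ put $C^-=N\setminus C$ and
\[
q_i(C)=\max\{p_w^i:w\in C\},\qquad q(C)=\sum_{i=1}^dq_i(C),
\]
with $q_i(\emptyset)=0$. The coalition $C$ is {\it winning} if $q(C)>q(C^-)$, and {\it losing} otherwise. Supersets of winning coalitions are winning. A member $w$ of a winning coalition $C$ is {\it decisive} if $C\setminus\{w\}$ is losing, and $C$ is a {\it minimal winning coalition} (MWC) if all its members are decisive. We write $\mu_d(n)$ for the largest number of MWCs in a $d$ dimensional C-WMMG with $n$ players.

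The {\it deficit} of a player and the {\it margin} of a coalition in dimension $i$ are
\[
a_i(w)=q_i(N)-p_w^i,\qquad z_i(C)=q_i(C)-q_i(C^-).
\]
Thus $C$ wins iff $\sum_iz_i(C)>0$, and no margin increases when a member leaves. We say that $C$ {\it leads} dimension $i$ if $z_i(C)>0$.

For each $i$ fix a linear order $\prec_i$ on $N$ along which $a_i$ is nondecreasing. An {\it $i$-segment} is an initial segment of $\prec_i$, possibly empty. The $i$-segment ending with $x$ is denoted by $S_i(x)$.

\subsection{Main power indices}

Let $v(C)$ be 1 if $C$ wins and 0 otherwise. The Shapley-Shubik and Penrose-Banzhaf indices of $w$ are
\begin{align*}
ss_w&=\sum_{C\ni w}\frac{(|C|-1)!\,(n-|C|)!}{n!}\big(v(C)-v(C\setminus\{w\})\big),\\
pb_w&=2^{1-n}\sum_{C\ni w}\big(v(C)-v(C\setminus\{w\})\big).
\end{align*}
The unnormalized Holler-Packel index is the number of MWCs $C$ containing $w$. The unnormalized Deegan-Packel index is the sum of $1/|C|$ over these MWCs.

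\subsection{Contribution and organization of this paper}

The main theorem of \cite{cy} is the tight bound $\mu_2(n)\leq n+1$, and that paper asks whether the structure stays tractable for $d\geq3$. We prove the following.

(i) For all $n\geq d\geq2$ (Theorem \ref{t1}),
\[
\frac1d\Big(2\Big\lfloor\frac nd\Big\rfloor\Big)^{d-1}\leq\mu_d(n)\leq(2^d-1)\binom{n+d-1}{d-1}.
\]
This gives the order of $\mu_d(n)$ for every fixed $d$, though not the leading constant.

(ii) In dimension three the leading constant is $5/8$. For $n\geq12$ (Theorem \ref{t2}),
\[
\tfrac58n^2-4n\leq\mu_3(n)\leq\tfrac58n^2+11n+1.
\]
The proof divides the players into three classes according to their best dimension. Apart from $O(n)$ exceptions, each MWC either receives a pair of players as a private label, or is described by three players from different classes. The second kind can be numerous only if all three classes are large. But the pairs inside one particular class never occur as labels. The constant comes from balancing these two effects.

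(iii) For fixed $d\geq2$, the MWCs (each encoded by $d$ integers) and the four indices of all players can be computed with $O(n^{d-1}\log n)$ unit-cost operations (Theorems \ref{t3} and \ref{t4}). Under the Exponential Time Hypothesis, the exponent for the indices cannot be $o(d)$ (Proposition \ref{hard}).

Section \ref{s2} reviews earlier work. Sections \ref{s3} and \ref{s4} prove (i) and (ii), and Section \ref{s5} lists what remains open. The computational results are in the appendices.

\section{Literature Review}\label{s2}

The closest work is that of Cao and Yang \cite{cy}. Besides bounding $\mu_2(n)$, they compute, for $d=2$, the MWCs and the Holler-Packel indices in $O(n\log n)$ time, the Deegan-Packel indices in $O(n^2)$ time, and the other two indices in $O(n^3)$ time. We know of no later work on the number of MWCs for $d\geq3$. They describe a typical MWC as a block of players who are strong in one dimension, together with one player for the other dimension. Lemmas \ref{parts} and \ref{chain} extend this description, and the arithmetic progressions in our constructions follow their tight example.

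Littlechild and Owen \cite{lo} computed the Shapley value of the airport game, whose value is a single maximum. Cabello and Chan \cite{cc} treated planar relatives of it, including bounding box games. In those games a coalition is not compared with its complement. Appendix \ref{aB} writes a game as a sum of rules that require some players and forbid others. This is the idea behind the marginal contribution nets of Ieong and Shoham \cite{is}, and it is also used in \cite{cc}. For weighted majority games, Deng and Papadimitriou \cite{dp} proved that computing the Shapley-Shubik index is \#P-complete.

\section{Structure and Number of MWCs in Any Dimension}\label{s3}

\subsection{Structure of an MWC}

\begin{definition}
Let $C\neq\emptyset$. If $C$ leads dimension $i$, its $i$-th {\it part} is the $i$-segment $K_i=\{w\in N:a_i(w)<z_i(C)\}$. Otherwise $K_i=\{r\}$, where $r$ is the $\prec_i$-first member of $C$, called the {\it representative} of $C$ in dimension $i$.
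\end{definition}

In the first case $q_i(C)=q_i(N)$. Hence $K_i=\{w:p_w^i>q_i(C^-)\}\subseteq C$, and $K_i$ contains the nonempty set $A_i=\{w:a_i(w)=0\}$. In the second case $q_i(C^-)=q_i(N)$ and $z_i(C)=-a_i(r)$.

\begin{lemma}\label{parts}
Let $C$ be an MWC.

(a) If $w\in C\setminus K_i$, then $z_i(C\setminus\{w\})=z_i(C)$.

(b) $C=K_1\cup\dots\cup K_d$.

(c) If $r$ is the representative in dimension $i$ and lies in no other part, then $a_i(r)<a_i(w)$ for all $w\in C\setminus\{r\}$.
\end{lemma}
\begin{proof}
(a) If $C$ leads $i$, then $p_w^i\leq q_i(C^-)<q_i(C)$, so moving $w$ changes neither maximum. Otherwise $q_i(C^-)$ is already $q_i(N)$, and the representative stays.

(b) By (a), a member outside all parts is not decisive.

(c) If another member had deficit $a_i(r)$, removing $r$ would not change $z_i$. By (a) it would change no other margin, so $r$ would not be decisive.\qed
\end{proof}

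\begin{lemma}\label{chain}
For every $F\subseteq N$ and every $k$, at most one MWC is the union of $F$ and a $k$-segment.
\end{lemma}
\begin{proof}
Any two such unions are nested.\qed
\end{proof}

\subsection{The order of magnitude}

\begin{theorem}\label{t1}
For $n\geq d\geq2$,
\[
\Big(\frac n{2d}\Big)^{d-1}\leq\frac1d\Big(2\Big\lfloor\frac nd\Big\rfloor\Big)^{d-1}\leq\mu_d(n)\leq(2^d-1)\binom{n+d-1}{d-1}\leq\Big(\frac{33n}d\Big)^{d-1}.
\]
\end{theorem}
\begin{proof}
Let $C$ be an MWC, let $I\neq\emptyset$ be the set of dimensions it leads, and put $k=\min I$. Choose sets $Q_i\subseteq K_i$ for $i\neq k$ such that $C=K_k\cup\bigcup_{i\neq k}Q_i$ and $Q_i$ is an $i$-segment when $i\in I$. Such a choice exists by Lemma \ref{parts}(b). Take one with $\sum_i|Q_i|$ smallest.

Let $J=\{i\neq k:Q_i\neq\emptyset\}$. For $i\in J$ let $x_i$ be the $\prec_i$-last member of $Q_i$. By minimality, $x_i$ lies in no other $Q_j$, so $X=\{x_i:i\in J\}$ has $|J|$ members. Moreover, $x_i$ is the $\prec_i$-first member of $X$. For $i\in I$ this is because the other members of $X$ lie outside $Q_i=S_i(x_i)$. For $i\notin I$ it is because $x_i$ is the $\prec_i$-first member of $C$.

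Hence $(I,J,X)$ determines every $Q_i$, and then $C$ by Lemma \ref{chain}. The number of triples is at most
\[
(2^d-1)\sum_s\binom{d-1}s\binom ns=(2^d-1)\binom{n+d-1}{d-1}.
\]

For the lower bound let $m=\lfloor n/d\rfloor$. For each $i$ take a group of $m$ players whose only nonzero coordinate is the $i$-th. The best has value $2m-1$, and the other $m-1$ have deficits $1,3,\dots,2m-3$. The remaining $n-dm$ players have the zero vector and are not used.

Taking the best $l$ players of group $i$, with $1\leq l\leq m$, gives margin $2l-1$. Taking only its $(l+1)$-th player, with $1\leq l<m$, gives margin $-(2l-1)$. Taking nobody gives $-(2m-1)$. In this way every vector in $\{\pm1,\pm3,\dots,\pm(2m-1)\}^d$ is the margin vector of a coalition, and removing any member lowers a margin by at least 2. So every such vector with sum 1 or 2 gives an MWC.

All sums have the parity of $d$. The number of vectors with a given sum is symmetric and unimodal, since these are the level sizes of a product of chains \cite{btk}. The least positive sum, which is 1 or 2, is therefore a most frequent positive sum. If $d$ is odd, $(2m)^d/2$ vectors have a positive sum, and there are at most $dm$ positive sums. If $d$ is even, at most $(2m)^{d-1}$ vectors have sum zero. Then at least $(2m)^{d-1}(2m-1)/2$ have a positive sum, and there are $d(2m-1)/2$ positive sums. In both cases we get at least $(2m)^{d-1}/d$ MWCs.

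The leftmost inequality follows from $2m\geq n/d$ and $d\leq2^{d-1}$. The rightmost follows from $2^d-1\leq3^{d-1}$ and $\binom{n+d-1}{d-1}\leq(2en/(d-1))^{d-1}\leq(4en/d)^{d-1}$.\qed
\end{proof}

\section{The Sharp Constant in Dimension Three}\label{s4}

In this section $d=3$, and $i,j,k$ always denote the three dimensions in some order.

\subsection{Structure in the simple cases}

Call an MWC {\it regular} if it leads at most two dimensions and none of its parts is contained in the union of the other two.

\begin{lemma}\label{irregular}
At most $6n+1$ MWCs are not regular.
\end{lemma}
\begin{proof}
Suppose an MWC $C$ leads all three dimensions. Then every $q_i(N)$ is positive, so $A_1\cup A_2\cup A_3$ also leads all three. This set is winning and contained in $C$, hence equal to $C$.

Any other MWC that is not regular has the form $C=K_i\cup K_j$ with $i<j$. If it leads both $i$ and $j$, it is determined by $i$, $j$ and the last member of $K_i$, by Lemma \ref{chain}. This gives at most $3n$ coalitions.

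Otherwise $C$ is the union of a singleton and a segment. This is clear if it leads exactly one of $i,j$. If it leads neither, then $|C|\leq2$, and $C$ leads $k$ and so contains a nonempty $k$-segment. By Lemma \ref{chain} there are at most $3n$ such MWCs.\qed
\end{proof}

To each regular MWC $C$ we attach two {\it markers}, $x$ in dimension $i$ and $y$ in dimension $j$. Write $z_l=z_l(C)$.

If $C$ leads only dimension $k$, it is of {\it type I}. Its markers are its two representatives. Thus $C=K_k\cup\{x,y\}$, where $x\neq y$ and $x,y\notin K_k$. By Lemma \ref{parts}(c), and because $C$ wins,
\begin{equation}\label{e1}
\begin{gathered}
a_i(x)<a_i(y),\qquad a_j(y)<a_j(x),\\
a_i(x)+a_j(y)<z_k\leq\min\{a_k(x),a_k(y)\}.
\end{gathered}
\end{equation}

Now suppose $C$ leads $i$ and $j$, and let $u\notin K_i\cup K_j$ be its representative in dimension $k$. Let $x$ be the $\prec_i$-last member of $K_i\setminus K_j$, and let $y$ be the $\prec_j$-last member of $K_j\setminus K_i$. Then
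\begin{equation}\label{e2}
C=\{u\}\cup S_i(x)\cup K_j=\{u\}\cup S_j(y)\cup K_i.
\end{equation}
By Lemma \ref{chain}, once $u$ and $(i,j,k)$ are known, either marker determines $C$. We also have
\begin{equation}\label{e3}
\begin{gathered}
a_i(x)<z_i\leq a_i(u),\qquad a_j(y)<z_j\leq a_j(u),\qquad a_k(u)<z_i+z_j,\\
a_k(u)<a_k(w)\quad\text{for all }w\in C\setminus\{u\}.
\end{gathered}
\end{equation}
Call $C$ {\it flat} if $a_i(x)=a_j(y)=0$, and of {\it type II} otherwise.

\begin{lemma}\label{flat}
At most $3n$ MWCs are flat. Every MWC of type II satisfies
\begin{equation}\label{e4}
a_i(x)+a_j(y)<a_k(u).
\end{equation}
\end{lemma}
\begin{proof}
If $C$ is flat, take $i<j$. Since $S_i(x)\subseteq A_i\subseteq K_i$, (\ref{e2}) gives $C=\{u\}\cup A_i\cup K_j$. So $(u,k)$ determines $C$.

If $C$ is of type II, assume by symmetry that $a_i(x)>0$. Removing $x$ leaves $A_i$ in the coalition, so the $i$-th margin becomes $a_i(x)$. The other margins do not change, by Lemma \ref{parts}(a). As $x$ is decisive, $a_i(x)+z_j\leq a_k(u)$. Now use $a_j(y)<z_j$.\qed
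\end{proof}

\subsection{Structure in the complex case}

\begin{definition}
Let $t(w)=\min_la_l(w)$. Partition $N$ into {\it classes} $P_1,P_2,P_3$ so that $a_l(w)=t(w)$ for $w\in P_l$, breaking ties arbitrarily. Put
\[
\tau_{ij}=\min_{w\in N}\max\{a_i(w),a_j(w)\}.
\]
\end{definition}

We number the dimensions so that $\tau_{12}\leq\tau_{13}$ and $\tau_{12}\leq\tau_{23}$. The next lemma shows that a player of $P_3$ can then be a marker only in dimension 3.

\begin{lemma}\label{marker}
Let $x$ be the marker in dimension $i$ of an MWC of type I or II, and let $k$ be the dimension without a marker. Then $x\notin P_k$. Moreover, if $x\in P_3$, then $i=3$.
\end{lemma}
\begin{proof}
We first show that $a_i(x)<\tau_{ik}$. Otherwise some player $w$ has $a_i(w)\leq a_i(x)$ and $a_k(w)\leq a_i(x)$. In type I, (\ref{e1}) gives $w\in K_k$. So $w\in C\setminus\{x\}$, contrary to Lemma \ref{parts}(c). In type II we have $w\in K_i$, so $w\in C\setminus\{u\}$. Then (\ref{e3}) and (\ref{e4}) give $a_k(w)>a_k(u)>a_i(x)$, again a contradiction.

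If $x\in P_l$ with $l\neq i$, it follows that $\tau_{il}\leq a_i(x)<\tau_{ik}$. Hence $l\neq k$. If $l=3$, then $\{i,k\}=\{1,2\}$ and $\tau_{i3}<\tau_{12}$, which our numbering excludes.\qed
\end{proof}

An MWC of type II is {\it pure} if $x\in P_i$, $y\in P_j$ and $u\in P_k$, and {\it mixed} otherwise. No marker lies in $P_k$. So for a mixed MWC we can exchange the names of $(i,x)$ and $(j,y)$, if necessary, to reach one of the following cases:
\[
(\alpha)\quad u\in P_i;\qquad\qquad(\beta)\quad u\in P_k\ \text{ and }\ y\in P_i.
\]
Fix one such naming for each mixed MWC.

\begin{definition}
The {\it label} of an MWC of type I is the pair $\{x,y\}$. The label of a mixed MWC is the pair $\{u,y\}$.
\end{definition}

\begin{lemma}\label{labels}
(a) No label is contained in $P_3$.

(b) Distinct MWCs of type I have distinct labels.

(c) Distinct mixed MWCs have distinct labels.

(d) At most $2n$ mixed MWCs share their label with an MWC of type I.
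\end{lemma}
\begin{proof}
For a pair of players, let $b_l$ be the smaller of their two deficits in dimension $l$. Say that one player {\it beats} the other in dimension $l$ if its deficit there is strictly smaller.

(a) By Lemma \ref{marker}, the two markers cannot both lie in $P_3$. In a mixed MWC, $y\in P_3$ forces $j=3$, while $u\in P_i\cup P_k$.

(b) By (\ref{e1}), the label satisfies $b_k>b_i+b_j$. So it determines $k$, and then $C$ by Lemma \ref{chain}.

(c) Consider the label $\{u,y\}$. By (\ref{e3}) and (\ref{e4}), $u$ beats $y$ in dimension $k$, $y$ beats $u$ in dimension $j$, and $b_j<b_k=a_k(u)$. In case $(\alpha)$ we have $b_i\leq a_i(u)\leq b_k$, and the first inequality is strict if $y$ beats $u$ in dimension $i$. In case $(\beta)$ we have
\[
a_i(y)\leq a_j(y)<a_k(u)\leq a_i(u),
\]
so $y$ beats $u$ in dimension $i$ and $b_i<b_k$.

In both cases $b_k=\max_lb_l$, and $u$ is the only player of the pair who beats the other in a dimension attaining this maximum. So the label determines which player is $u$. It also determines the case: $u$ beats $y$ in a dimension other than that of its own class in $(\alpha)$, but not in $(\beta)$.

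In case $(\alpha)$, the class of $u$ gives $i$, and $k$ is the remaining dimension in which $u$ beats $y$. In case $(\beta)$, the classes of $u$ and $y$ give $k$ and $i$. Finally $C$ is determined by (\ref{e2}).

(d) Let the label $\{u,y\}$ of a mixed MWC $C$ also be the label of an MWC $C'$ of type I. Since $b_k=\max_lb_l$, the proof of (b) shows that $C'$ leads dimension $k$. By (\ref{e1}) for $C'$, the player $y$ cannot beat $u$ in both $i$ and $j$. So $C$ is in case $(\alpha)$, and (\ref{e1}) reads $a_i(u)+a_j(y)<a_k(u)$.

Put $\theta=a_k(u)-a_i(u)$. By (\ref{e3}),
\[
a_j(y)<\theta\leq a_k(u)-z_i(C)<z_j(C).
\]
The set $F=\{w:a_j(w)\leq\theta\}$ therefore satisfies $S_j(y)\subseteq F\subseteq K_j$, and (\ref{e2}) gives $C=\{u\}\cup F\cup K_i$. Here $i$, $j$ and $F$ depend only on $(u,k)$. By Lemma \ref{chain}, $(u,k)$ determines $C$. Each $u$ allows two values of $k$.\qed
\end{proof}

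\begin{lemma}\label{pure}
Let $c=\min_l|P_l|$. There are at most $cn-\frac32c^2$ pure MWCs.
\end{lemma}
\begin{proof}
List the players in nondecreasing order of $t$, and let $n_l(u)$ be the number of members of $P_l$ listed before $u$. In a pure MWC, (\ref{e4}) says that $t(x)+t(y)<t(u)$, so both markers are listed before $u$. Given $u\in P_k$, either marker determines the MWC. Hence $u$ is the representative of at most
\[
\min\{n_i(u),n_j(u)\}=\tfrac12\big(n_i(u)+n_j(u)\big)-\tfrac12\big|n_i(u)-n_j(u)\big|
\]
pure MWCs. We sum this over all players.

Set aside a class of size $c$, and call the other two $G$ and $H$, of sizes $g$ and $h$. The terms $n_i(u)+n_j(u)$ count every pair from different classes once, so they add up to $gh+gc+hc$.

Obtain $G'$ and $H'$ by deleting the first $c$ members of $G$ and of $H$. For $u\in G'$, the absolute value is at least the number of members of $H'$ listed before $u$, because the class set aside has only $c$ members. The same holds with $G'$ and $H'$ exchanged. So the absolute values add up to at least $|G'||H'|=(g-c)(h-c)$. The total is at most
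\[
\tfrac12\big(gh+gc+hc-(g-c)(h-c)\big)=c(g+h)-\tfrac12c^2,
\]
and $g+h=n-c$.\qed
\end{proof}

\subsection{The upper bound and its tightness}

\begin{theorem}\label{t2}
For $n\geq12$,
\[
\tfrac58n^2-4n\leq\mu_3(n)\leq\tfrac58n^2+11n+1.
\]
\end{theorem}
\begin{proof}
By Lemmas \ref{irregular} and \ref{flat}, all but at most $9n+1$ MWCs are of type I, mixed or pure. By Lemma \ref{labels}, at most $\binom n2-\binom{|P_3|}2+2n$ are of type I or mixed. With $c=\min_l|P_l|$, Lemma \ref{pure} bounds the total by
\[
\binom n2-\binom c2+cn-\frac32c^2+11n+1\leq\frac{n^2}2+c(n-2c)+11n+1.
\]
Since $c(n-2c)\leq n^2/8$, the upper bound follows.

For the lower bound let $c=\lfloor n/4\rfloor$ and $L=10n$. Let $R$ consist of $0,1,\dots,c$ and of $n-3c-3\geq0$ distinct numbers in the open interval $(c,c+1)$. The $n$ players form three groups:
\begin{align*}
X:&\quad x_r=(L-r,\ r,\ 0),&&r\in R;\\
Y:&\quad y_s=(s,\ L-s,\ 0),&&s=0,1,\dots,c;\\
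W:&\quad w_t=(0,\ 0,\ L-t),&&t=0,1,\dots,c.
\end{align*}
Call $x_0,y_0,w_0$ the {\it heads}. A coalition with two heads has $q\geq2L$.

{\it MWCs with one head.} Take two players who are not heads and are not both in $W$. We add to them a whole group that contains neither, so that the resulting coalition $D$ wins and both players are decisive.

If both lie in $X\cup Y$, add $W$. The two players are distinct points of the line $p^1+p^2=L$, so $q(D)>2L=q(D^-)$. After either one is removed, both sides have strength $2L$.

If the pair is $\{y_s,w_t\}$, add $X$. If it is $\{x_r,w_t\}$, add $Y$. In both cases
\[
q(D)>3L-2c-1>2L+c+1>q(D^-).
\]
Without $w_t$, the coalition has strength at most $2L$ and faces two heads. Without the other player of the pair, its strength is less than $L+(c+1)+(L-1)=2L+c$. Its complement then contains $w_0$ and all of $X$ or all of $Y$, and so has strength at least $2L+c$.

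In every case, an MWC contained in $D$ contains the chosen pair. It also contains the single head of $D$, because a coalition without heads loses. The head identifies the added group, and the members outside that group are the pair. We obtain $\binom{n-3}2-\binom c2$ distinct MWCs.

{\it MWCs with two heads.} Take a player $u$ who is not a head, and let $\rho\geq1$ be its subscript. Choose positive integers $l,l'$ with $l+l'=\lfloor\rho\rfloor+1$; note that $l,l'\leq c$. Add to $u$ the players with subscripts $0,\dots,l-1$ in the first of the other two groups, and those with subscripts $0,\dots,l'-1$ in the second.

The three margins are $l$, $l'$ and $-\rho$, with sum in $(0,1]$. Removing an added player lowers the corresponding margin by at least 1. Removing $u$ lowers its margin from $-\rho$ to less than $-(L-c-1)$. So the coalition is an MWC. Each $u$ gives $\lfloor\rho\rfloor$ of them, for a total of $3\binom{c+1}2+(n-3c-3)c$.

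The two families together have $\binom{n-3}2+c(n-2c)-c$ members. As $c(n-2c)\geq(n^2-9)/8$ and $c\leq n/4$, this is at least $\frac58n^2-4n$.\qed
\end{proof}

\section{Concluding Remarks}\label{s5}

In the worst case, each additional dimension multiplies the number of MWCs by a factor of order $n$, as long as the dimension is fixed. Three questions are not settled here.

(a) What is the linear term of $\mu_3(n)$? We have not tried to optimize the count of exceptional coalitions.

(b) Does $\mu_d(n)/n^{d-1}$ converge for $d\geq4$, and to what?

(c) By Theorem \ref{t1}, the time needed in Theorem \ref{t3} to list the MWCs is worst-case optimal up to the logarithm. Can the indices be computed with an exponent smaller than $d-1$ when $d\geq3$?

\appendix

\section{Computing MWCs, Holler-Packel and Deegan-Packel Indices}\label{aA}

In Appendices \ref{aA} and \ref{aB}, $d\geq2$ is fixed. Arithmetic operations, comparisons and memory accesses have unit cost. We first sort the players in each dimension, and write $\rho_i(w)$ for the position of $w$ in $\prec_i$.

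\subsection{Signatures and sweeps}

Let $\Sigma=\{\pm1,\dots,\pm n\}$. For $1\leq l\leq n$ put
\[
U_i(l)=\{w:\rho_i(w)\leq l\},\qquad U_i(-l)=\{w:\rho_i(w)=l+1\}.
\]
For each coalition $C$ there is exactly one $s\in\Sigma$ with $U_i(s)\subseteq C$ and $U_i(-s)\subseteq C^-$. It records which side holds the first player of $\prec_i$, and how long that side's initial run is. Denote it by $\sigma_i(C)$, and call $(\sigma_1(C),\dots,\sigma_d(C))$ the {\it signature} of $C$.

Let $\zeta_i(l)$ be the deficit of the player in position $l+1$ for $1\leq l<n$. Put $\zeta_i(n)=q_i(N)$ and $\zeta_i(-l)=-\zeta_i(l)$. Then $\zeta_i$ is nondecreasing on $\Sigma$, and $z_i(C)=\zeta_i(\sigma_i(C))$. Note also that $U_i(s)\subseteq C$ implies $\sigma_i(C)\geq s$.

Fix a dimension $k$. Given $s_i\in\Sigma$ for all $i\neq k$, let $s_k$ be the least element of $\Sigma$ with $\sum_i\zeta_i(s_i)>0$. If there is none, the tuple is skipped. Fix also some $j\neq k$. A {\it sweep} keeps $s_i$ constant for $i\notin\{j,k\}$ and lets $s_j$ increase through $\Sigma$. All tuples are covered by $(2n)^{d-2}$ sweeps. During a sweep $s_k$ never increases, so one pointer finds all its values in $O(n)$ time.

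\begin{lemma}\label{sweep}
Let $F$ be a union of $O(1)$ sets $U_i(s)$, where each argument $s$ moves monotonically during a sweep. Then $F$ and $|F|$ can be maintained with $O(n)$ insertions and deletions, in $O(n)$ time. If each step of the sweep has a given weight, then in $O(n)$ time we can find, for every player, the total weight of the steps at which it belongs to $F$.
\end{lemma}
\begin{proof}
When $s$ moves to a neighbor in $\Sigma$, the set $U_i(s)$ changes by at most two players. For each player, count the constituent sets containing it. For the second claim, keep a running total of the weights. Subtract it from a player's account when the player enters $F$, and add it when the player leaves. At the end of the sweep all members leave.\qed
\end{proof}

\subsection{Summary result}

\begin{theorem}\label{t3}
Every MWC $C$ equals $\bigcup_iU_i(\sigma_i(C))$. For fixed $d\geq2$, the signatures of all MWCs, and the Holler-Packel and Deegan-Packel indices of all players, can be computed in $O(n^{d-1}\log n)$ time.
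\end{theorem}
\begin{proof}
For each $k$ and each tuple that is not skipped, form the {\it candidate}
\[
D=U_k(\max\{s_k,1\})\cup\bigcup_{i\neq k}U_i(s_i).
\]
It wins, since $\sigma_i(D)\geq s_i$ for all $i$. Retain it if $\sigma_i(D)=s_i$ for all $i\neq k$ and $k$ is the least index with $\sigma_k(D)>0$. No coalition is retained twice.

Given an MWC $C$, take the least $k$ with $\sigma_k(C)>0$, and take $s_i=\sigma_i(C)$ for $i\neq k$. Then $s_k\leq\sigma_k(C)$, so $D\subseteq\bigcup_iU_i(\sigma_i(C))\subseteq C$. Minimality gives equality. This proves the first claim and shows that every MWC is retained.

During a sweep, keep $D$ and $D^-$ in balanced search trees for each order $\prec_i$. By Lemma \ref{sweep} this costs $O(n\log n)$. We can then compute the signature of $D$, or test a given member for decisiveness, in $O(\log n)$ time. It remains to choose $O(1)$ members whose tests decide whether a retained $D$ is minimal.

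Call a member {\it special} if it is the $\prec_i$-first member of $D$ for some $i$. There are at most $d$ special members, and we test them all. For any player $w$ let $J(w)=\{i:\rho_i(w)\leq\sigma_i(D)\}$. A player with $J(w)\neq\emptyset$ lies in $D$. A member $w$ that is not special has $J(w)\neq\emptyset$ and
\begin{equation}\label{e5}
\sum_iz_i(D\setminus\{w\})=\sum_{i\in J(w)}a_i(w)+\sum_{i\notin J(w)}z_i(D).
\end{equation}
For each nonempty $J$, consider the players with $J(w)=J$. Test the $d+1$ of them with the largest $\sum_{i\in J}a_i(w)$, or all of them if there are fewer. If some member that is not special fails to be decisive, then by (\ref{e5}) so does a tested member.

These players can be found in advance for a whole sweep. Fix $J$. The conditions that $J(w)=J$ places on dimensions other than $j,k$ are the same for all retained candidates of the sweep, so discard the players violating them. What remains for each candidate is a one-sided bound on $\rho_j(w)$ and a one-sided bound on $\rho_k(w)$. Process the candidates in the order that relaxes the first bound. Insert each newly admitted player into a segment tree indexed by $\rho_k$, whose nodes store their best $d+1$ players. Each insertion or query takes $O(\log n)$ time. Then repeat the sweep and perform the tests.

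Thus each of the $d(2n)^{d-2}$ sweeps costs $O(n\log n)$. To obtain the two indices, apply Lemma \ref{sweep} with weight 1, respectively $1/|D|$, at the retained minimal candidates, and weight 0 elsewhere.\qed
\end{proof}

\section{Computing Penrose-Banzhaf and Shapley-Shubik Indices}\label{aB}

\begin{theorem}\label{t4}
For fixed $d\geq2$, the Penrose-Banzhaf and Shapley-Shubik indices of all players can be computed in $O(n^{d-1}+n\log n)$ time.
\end{theorem}
\begin{proof}
Let $[U,V]$ be the function on coalitions that equals 1 if $U\subseteq C$ and $V\subseteq C^-$, and 0 otherwise. It vanishes if $U$ and $V$ meet. The formulas defining $pb$ and $ss$ are linear in $v$ and make sense for any function on coalitions. For disjoint $U,V$ of sizes $\alpha,\beta$, they assign to $[U,V]$ the values
\begin{align*}
pb_w&=2^{1-\alpha-\beta},&ss_w&=\frac{(\alpha-1)!\,\beta!}{(\alpha+\beta)!}&&(w\in U),\\
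pb_w&=-2^{1-\alpha-\beta},&ss_w&=-\frac{\alpha!\,(\beta-1)!}{(\alpha+\beta)!}&&(w\in V),
\end{align*}
and 0 for all other players. Indeed, the arrival of $w\in U\cup V$ changes $[U,V]$ exactly when all of $U\setminus\{w\}$ and none of $V\setminus\{w\}$ are present. Up to sign, the displayed numbers are the probabilities of this event for a random subset and for a random order (compare \cite[Lemma 3]{cc}).

Take $k=d$. For a tuple $(s_1,\dots,s_{d-1})$ put $U=\bigcup_{i<d}U_i(s_i)$ and $V=\bigcup_{i<d}U_i(-s_i)$. Then $[U,V]$ is the indicator of the coalitions whose signature begins with this tuple. If the tuple is skipped, none of them wins. Otherwise the winning ones are those with $\sigma_d(C)\geq s_d$, and their indicator is
\[
\begin{cases}
[U\cup U_d(s_d),V]&\text{if }s_d>0,\\
[U,V]-[U,V\cup U_d(1-s_d)]&\text{if }-n<s_d<0,\\
[U,V]&\text{if }s_d=-n.
\end{cases}
\]
The sum of these indicators over all tuples is $v$.

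Lemma \ref{sweep} applies to the two sets in each bracket and to their union. The three sizes tell us whether the two sets are disjoint. With factorials and powers of 2 tabulated, they also give the values above in constant time. Using these values as weights in Lemma \ref{sweep}, we add up the contributions of a sweep to all players in $O(n)$ time. There are $(2n)^{d-2}$ sweeps.\qed
\end{proof}

\section{Dependence on the Dimension}

The following reduction splits a Subset Sum instance into lists of partial sums, as in \cite{hs}.

\begin{proposition}\label{hard}
Fix $d\geq3$ and $\gamma\geq1$. Suppose one of the four indices can be computed for rational $d$ dimensional C-WMMGs in time $n^\gamma$ times a polynomial in the largest bit length of a coordinate. Then Subset Sum on $m$ numbers can be solved in time $2^{\gamma m/(d-2)}$ times a polynomial in the input length.
\end{proposition}
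\begin{proof}
Each index of a player is positive iff the player is decisive in some coalition. Take $m$ nonnegative integers with total $B$, and an integer target $T\geq0$. Put $k=d-2$ and $R=kB+1$. Split the integers into $k$ blocks of size at most $\lceil m/k\rceil$, and let $L_i$ be the set of subset sums of block $i$.

Each player below is assigned to one dimension and has coordinate 0 in all others. In dimension $i\leq k$ there is one player of value $R+\max L_i$, and for each $a\in L_i$ one player of value $\max L_i-a$. In dimension $k+1$ there is one player of value $kR+T$. In dimension $k+2$ there is one player $w^*$ of value $1/2$. Thus $n=O(2^{m/k})$.

The possible margins are $\pm(R+a)$ with $a\in L_i$ in dimension $i\leq k$, and $\pm(kR+T)$ in dimension $k+1$. They can be chosen independently. As they are integers, $w^*$ is decisive in some coalition iff they can sum to zero. If the first $k$ margins do not all have the same sign, their sum has absolute value at most $(k-2)R+kB<kR$. So the sum zero is attainable iff $a_1+\dots+a_k=T$ for some $a_i\in L_i$.\qed
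\end{proof}

The Exponential Time Hypothesis implies that, for some $\delta>0$, Subset Sum cannot be solved in time $2^{\delta m}$ times a polynomial. This follows from the sparsification lemma \cite{ipz} and the standard reduction from 3-SAT; see \cite[Lemma 3]{ekmr}. Under this hypothesis, Proposition \ref{hard} gives $\gamma\geq\delta(d-2)$.

\end{document}
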